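# Approximation Gaps for Minimum Cost Homomorphisms to Quasi-Transitive and Other Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a digraph $H$. An instance of MinHOM($H$) is a digraph $G$ with a nonnegative cost for sending each of its vertices to each vertex of $H$, and the task is to find a cheapest homomorphism of $G$ to $H$. Gupta, Gutin, Karimi, Kim and Rafiey classified this problem for loopless locally semicomplete and quasi-transitive digraphs. We determine how far their NP-hardness results can be strengthened, assuming the Unique Games Conjecture and P $\ne$ NP. The hard locally semicomplete cases have no constant-factor approximation. The hard quasi-transitive cases have no approximation within a factor below $6/5$, and $6/5$ is best possible. We find the exact approximation threshold of each of the seven small obstructions in their classification. Under the same assumptions we prove a gap theorem for all digraphs: if the bipartite graph associated with $H$ has $k\ge1$ nontrivial components, then MinHOM($H$) is either polynomial-time solvable or not approximable within any factor below $1+1/(5k)$. This bound is attained for every odd $k$.

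## 1 Introduction

Minimum cost homomorphisms first appeared in [8] as a model for repair analysis. They include list homomorphisms, vertex cover and multiway cut as special cases, so it is natural to ask how well they can be approximated.

A *homomorphism* of a digraph $G$ to a digraph $H$ is a mapping $f:V(G)\to V(H)$ that takes arcs to arcs. In MinHOM($H$) we are given $G$ and costs $c_i(u)\in\mathbb Q_{\ge0}\cup\{\infty\}$ for $u\in V(G)$, $i\in V(H)$, and we minimize $\sum_u c_{f(u)}(u)$ over homomorphisms $f$. An *$r$-approximation* is a polynomial-time algorithm that, whenever the optimum is finite, returns a homomorphism of cost at most $r$ times the optimum. The *threshold* $\rho(H)$ is the infimum of the $r$ for which one exists, and $\rho(H)=\infty$ if there is none. Our lower bounds use the following hypothesis.

> **(U)** The Unique Games Conjecture holds and P $\neq$ NP.

A proof of the conjecture is announced in [18]; with it, (U) is just P $\ne$ NP. Our algorithms are deterministic and need no hypothesis. The remaining terms in this section are defined in Section 2.

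The complexity of exact minimization was classified for graphs in [7], and for all digraphs by Takhanov [21] and by Hell and Rafiey [11]. Gupta, Gutin, Karimi, Kim and Rafiey [6] gave explicit dichotomies for two classes of loopless digraphs. For connected locally semicomplete $H$, the polynomial cases are the acyclic digraphs and the directed cycles. For connected quasi-transitive $H$, they are $\vec C_2$, the extensions of $\vec C_3$, and the acyclic digraphs for which $B(H)$ is a proper interval bigraph and none of four digraphs $O_1,\dots,O_4$ is an induced subdigraph. Their reduction for the $O_i$ uses negative costs and does not preserve approximation ratios.

Most work on approximation asks whether $\rho(H)$ is finite [2, 10, 15, 20]. Mastrolilli and Rafiey [16] obtained the factor $2$ for doubly convex bigraphs, which include the binet and the bitent. The closest work to ours is by Hell, Mastrolilli, Nevisi and Rafiey [10]. They show that, under (U), no NP-hard *undirected* target admits a $1.199$-approximation. We ask whether this constant is the right one, and what replaces it for digraphs.

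For the two classes of [6] we prove the following.

**Theorem 1.1** *Assume (U). If $H$ is a loopless locally semicomplete digraph and MinHOM($H$) is NP-hard, then $\rho(H)=\infty$.*

**Theorem 1.2** *Assume (U). If $H$ is a loopless quasi-transitive digraph and MinHOM($H$) is NP-hard, then $\rho(H)\ge 6/5$. Moreover, $\rho(H)=\infty$ if some component of $H$ contains a directed cycle and is neither $\vec C_2$ nor an extension of $\vec C_3$.*

The constant $6/5$ cannot be improved. In fact, we can determine the threshold of every small obstruction.

**Theorem 1.3** *Assume (U). The thresholds below are exact, and each is attained by an algorithm. The three bipartite graphs may be taken undirected, or oriented from one colour class to the other.*

| $H$ | $O_1,\ O_2,\ O_3$, binet | $O_4$, bitent | biclaw |
|---|---|---|---|
| $\rho(H)$ | $6/5$ | $4/3$ | $2$ |

The bound in Theorem 1.2 comes from our main result, which applies to every digraph.

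**Theorem 1.4** *Assume (U). Let $H$ be a digraph, possibly with loops, such that exactly $k\ge 1$ components of $B(H)$ contain an edge. Then either MinHOM($H$) is polynomial-time solvable or*
$$\rho(H)\ \ge\ 1+\frac1{5k}.$$
*For every odd $k$, equality holds for $D_k=O_1\times\vec C_k$.*

We note some consequences, all under (U). The gap $6/5$ also holds for reflexive digraphs, as $B(H)$ is connected when $H$ is reflexive and connected. The digraphs $D_k$ have no directed path with three arcs, so they are 3-quasi-transitive. Hence there is no uniform gap in this next class after the quasi-transitive digraphs. Since $k\le |V(H)|$ and $D_k$ has $6k$ vertices, the infimum of the thresholds above $1$ among digraphs with at most $n$ vertices is $1+\Theta(1/n)$. We do not determine the best constant for even $k$.

The lower bound $6/5$ for undirected targets is, up to rounding, that of [10]. Our algorithm for the binet shows that it is optimal. The value $2$ for the biclaw is essentially known from hypergraph labeling [3, 17] and is included to complete the table.

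Section 2 fixes notation and states the results we quote. Section 3 gives the algorithms, and Section 4 the lower bounds.

## 2 Further Terminology and Notation

A digraph is *locally semicomplete* if any two out-neighbours of a vertex are adjacent, and so are any two in-neighbours. It is *quasi-transitive* if $x\to y\to z$ with $x\ne z$ implies that $x$ and $z$ are adjacent. It is *3-quasi-transitive* if the ends of every directed path with three arcs are adjacent. An *extension* of a digraph is obtained by replacing its vertices by independent sets and its arcs by all arcs between the corresponding sets. The directed cycle $\vec C_k$ has vertex set $\mathbb Z_k$ and arcs $j\to j+1$; thus $\vec C_1$ is a loop. In the product $H\times H'$, we have $(i,j)\to(i',j')$ when $i\to i'$ and $j\to j'$.

The digraph $O_1$ has vertices $1,\dots,6$ and arcs
$$13,\ 14,\ 15,\ 16,\ 24,\ 25,\ 26,\ 36,\ 45,\ 46.$$
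We obtain $O_2$ by adding the arc $12$, $O_3$ by adding $56$, and $O_4$ by adding both. All four are transitive. The digraph $O_3$ is isomorphic to the converse of $O_2$, so these two have the same threshold.

The bipartite graph $B(H)$ has a white vertex $v'$ and a black vertex $v''$ for each $v\in V(H)$, and an edge $v'w''$ for each arc $vw$. A *Min-Max ordering* of a bipartite graph orders each colour class so that edges $ad$, $bc$ with $a<b$ and $c<d$ imply the edges $ac$, $bd$.

Let $U=\{1,2,3\}$. We describe three bipartite graphs as incidence graphs between the *elements* $1,2,3$ and four *sets*:

- the *biclaw* has the sets $\{1\},\{2\},\{3\},U$;
- the *binet* has the sets $\{1\},\{2\},\{1,2\},U$;
- the *bitent* has the sets $\{3\},\{1,3\},\{2,3\},U$.

**Theorem 2.1** [7, 9] *A bipartite graph has a Min-Max ordering if and only if it has no induced biclaw, binet, bitent or cycle of length at least six. These graphs are the proper interval bigraphs.*

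Infinite costs let us give each input vertex a *list* of permitted images. A *gadget* is a digraph with lists and with some distinguished vertices, called terminals. It *defines* the relation formed by the images of the terminals under list-respecting homomorphisms to $H$.

A *polymorphism* is a homomorphism $H^n\to H$. It is *conservative* if it always returns one of its arguments. A relation is defined by a gadget if and only if all conservative polymorphisms preserve it [5]. A *pair* always means an ordered pair of distinct vertices.

**Theorem 2.2** [21] *Let $F$ be the set of conservative polymorphisms of $H$. Let $M$ be the set of pairs $(a,b)$ such that both commutative idempotent binary operations on $\{a,b\}$ are restrictions of members of $F$. Then MinHOM($H$) is polynomial-time solvable if both of the following hold.*

(a) *For each pair $(a,b)\notin M$, some $f\in F$ satisfies $f(x,x,y)=f(y,x,x)=f(y,x,y)=y$ on $\{a,b\}$.*

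(b) *$M$ splits into two classes such that, for any $(a,b),(c,d)$ in the same class, some $f\in F$ has $f(a,b)=f(b,a)=b$ and $f(c,d)=f(d,c)=d$.*

**Theorem 2.3** *Under (U), no polynomial-time algorithm does any of the following.*

(a) [14] *For a fixed small $\varepsilon>0$, distinguish $n$-vertex graphs of independence number at least $(\frac12-\varepsilon)n$ from those of independence number at most $\varepsilon n$.*

(b) [13] *For a fixed $m\ge2$, approximate within a constant factor the least number of violated equations in a system of equations $y-x=c$ over $\mathbb Z_m$.*

(c) [17] *Approximate within a factor below $2$ the least number of non-monochromatic hyperedges in a colouring of a hypergraph from lists contained in $\{1,2,3\}$.*

(d) [4] *Decide the list homomorphism problem for a fixed even cycle of length at least six.*

## 3 Approximable cases

We treat the components of the input $G$ separately and give an isolated vertex its cheapest image. So let $G$ be connected, with at least one arc. If $H$ is one of our three bipartite graphs, we try both ways of matching the colour classes; if it is oriented, at most one way is possible.

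We solve the basic linear program. It has a probability distribution $\mu_v$ on $V(H)$ for each $v\in V(G)$, and for each arc $uv$ a distribution on $A(H)$ with marginals $\mu_u$ and $\mu_v$. We require $\mu_v(i)=0$ when $c_i(v)=\infty$, and we minimize $\sum_{v,i}c_i(v)\mu_v(i)$. The optimum is at most that of the instance.

We round $\mu$ to random nonempty lists $L(v)$. The lists are *compatible* if $L(u)\times L(v)\subseteq A(H)$ for every arc $uv$. We say that $v$ *misses* $Q\subseteq V(H)$ if $L(v)\cap Q=\emptyset$.

**Lemma 3.1** *Let $r\ge1$. Suppose that the lists are compatible and that*
$$\Pr[v\text{ misses }Q]\le r\,(1-\mu_v(Q)) \tag{1}$$
*for all $v$ and all nonempty subsets $Q$ of the support of $\mu_v$. Then taking a cheapest member of each list gives a homomorphism of expected cost at most $r$ times the optimum.*

**Proof:** Inequality (1) extends to every $Q$, by intersecting $Q$ with the support. The cost paid at $v$ exceeds $z$ exactly when $v$ misses $\{i:c_i(v)\le z\}$. Integrate (1) over $z\ge0$ and sum over $v$. $\diamond$

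Each rounding below picks one of finitely many cases and compares one or two independent uniform variables with polynomially many rational numbers. Ties have probability zero and are ignored. Trying one point in every resulting open cell makes the algorithm deterministic.

The factor $6/5$ for the binet and for $O_2$ rests on the following distribution. Choose a row of the table uniformly at random, and choose $u$ uniformly in $(0,1)$.

| row | $\lambda$ | $\alpha$ | $\theta$ |
|---|---|---|---|
| A | $u$ | $u$ | $5-2u$ |
| B | $6-u$ | $6-u$ | $5-2u$ |
| C | $1+2u$ | $1+2u$ | $1+2u$ |
| D | $5-2u$ | $5-2u$ | $1+2u$ |
| E | $1+2u$ | $3+2u$ | $u$ |

Put $\Pi=\{\lambda,\alpha\}$ and $\sigma=\min\{\alpha,6-\theta\}$. Note that $\lambda\le\alpha$.

**Lemma 3.2** *Let $I\subseteq[0,6]$ be an interval of length $\ell$.*

(a) *Both $\theta$ and $\sigma$ are uniform on $[0,5]$.*

(b) *$\mathbb E|\Pi\cap I|=\ell/5$. In particular, $\Pi$ meets $I$ with probability at most $\ell/5$.*

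(c) *$\Pr[\Pi\text{ meets }I\text{ and }\theta<\ell]\ge(\ell-1)/5$.*

**Proof:** In rows A–E, $\sigma$ equals $u$, $1+2u$, $1+2u$, $5-2u$, $3+2u$, respectively. Part (a) now follows from the table. For (b), rows A and B contribute density $1/5$ on $[0,1]\cup[5,6]$. Rows C and D together contribute density $1/10$ on $[1,5]$, and so does row E.

For (c), we may assume $\ell>1$, so that $\theta<\ell$ throughout row E. Define the *loss* of a row A–D as the measure of the $u$ with $\lambda\in I$ and $\theta\ge\ell$. Define the loss of row E as the measure of the $u$ with $\Pi\subseteq I$. By (b), five times the probability in (c) equals $\ell$ minus the total loss. So we must show that the total loss is at most $1$.

Write $I=[x,6-y]$, so $\ell=6-x-y$. Reflecting $[0,6]$ leaves the total loss unchanged, so assume $x\le y$. Write $z^+=\max\{z,0\}$. In rows A and B, $\theta\ge\ell$ means $u\le(x+y-1)/2$. This is less than $y$, so row B loses nothing. The other losses are
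$$
\begin{aligned}
w_A&=\big(\min\{1-x,\ (y-x-1)/2\}\big)^+,\\
w_{CD}&=\tfrac12\,|I\cap[\ell,6-\ell]|,\\
w_E&=\tfrac12\big(|I\cap[1,5]|-2\big)^+,
\end{aligned}
$$
where $w_{CD}=0$ if $\ell>3$.

**Case 1.** $x\ge1$. Then $\ell\le4$, $w_A=0$, $w_{CD}\le\min\{\ell/2,(3-\ell)^+\}$ and $w_E=(\ell-2)^+/2$. The sum is at most $1$ on each of the ranges $\ell\le2$, $2\le\ell\le3$ and $3\le\ell\le4$.

**Case 2.** $x<1$. Since $I=[x,x+\ell]$, we have $w_{CD}\le x/2$. Also $w_E\le\min\{1,(3-y)^+/2\}$.

- If $y\ge3$, the sum is at most $(1-x)+x/2\le1$.
- If $x+1\le y\le3$, it is at most $(y-x-1)/2+x/2+(3-y)/2=1$.
- If $y<x+1$, then $\ell>3$, so $w_A=w_{CD}=0$ and the sum is at most $1$. $\diamond$

**Theorem 3.3** *MinHOM has a $6/5$-approximation for the binet, a $4/3$-approximation for the bitent and a $2$-approximation for the biclaw.*

**Proof:** Throughout, $y$ is an input vertex to be mapped to an element, and $x$ is one to be mapped to a set. We write $p=\mu_y$ and $q=\mu_x$, and abbreviate $q(\{1,3\})$ to $q_{13}$, and so on. The list of $x$ will always contain $U$, so for $x$ we need to check (1) only when $U\notin Q$.

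*The binet.* Put $I_y=[6p_1,6-6p_2]$ and $J_x=[6q_1,6-6q_2]$. If $x$ and $y$ are adjacent, then $p_1\ge q_1$, $p_2\ge q_2$ and $p_3\le q_U$. Hence $I_y\subseteq J_x$ and $|I_y|=6p_3\le6q_U$. Use the distribution of Lemma 3.2.

- If $\Pi$ avoids $I_y$, let $L(y)=\{1\}$ when $\lambda$ is to the left of $I_y$, and $L(y)=\{2\}$ otherwise. If $\Pi$ meets $I_y$, let $L(y)=\{1,2,3\}$ when $\theta<|I_y|$, and $L(y)=\{1,2\}$ otherwise.
- If $\Pi$ avoids $J_x$, let $L(x)$ consist of the sets containing $1$ when $\lambda$ is to the left of $J_x$, and of the sets containing $2$ otherwise. If $\Pi$ meets $J_x$, let $L(x)=\{U\}$ when $\theta<6q_U$, and $L(x)=\{\{1,2\},U\}$ otherwise.

The relations between $I_y$ and $J_x$ show that these lists are compatible.

The vertex $y$ never misses $\{1,2\}$. It misses $\{1\}$ only if $\lambda>6-6p_2$, which has probability at most $\frac65p_2$ by Lemma 3.2(b). This gives (1) when $1\in Q$ and $2\notin Q$, and the case $2\in Q$, $1\notin Q$ is symmetric. By Lemma 3.2(c), $y$ misses $\{3\}$ with probability at most $(6-6p_3)/5$.

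If $\{1,2\}\in Q$, then $x$ misses $Q$ only if $\theta<6q_U$, which has probability at most $\frac65q_U$. Otherwise $Q$ is $\{\{1\},\{2\}\}$, $\{\{1\}\}$ or $\{\{2\}\}$. Then $x$ misses $Q$ only if $\Pi$ meets $J_x$, $[6q_1,6]$ or $[0,6-6q_2]$, respectively. In each case the interval has length $6(1-q(Q))$, and (1) follows.

*The bitent.* Choose $t\in(0,1)$ and $\tau\in(0,3/4)$ uniformly and independently. Always put $3$ in $L(y)$. If $\tau<1-p_3$, add $1$ when $t<p_1$, and add $2$ when $t>1-p_2$. Define a set $R_x$ by the same rule, with $p_1,p_2,p_3$ replaced by $q_{13}+q_U$, $q_{23}+q_U$, $q_3$. For adjacent $x,y$ we have $p_1\le q_{13}+q_U$, $p_2\le q_{23}+q_U$ and $p_3\ge q_3$, so $L(y)\subseteq R_x$. Let $L(x)$ consist of the sets containing $R_x$.

The vertex $y$ can miss $Q$ only if $Q\subseteq\{1,2\}$. Put $z=p(Q)$. Then $L(y)$ meets $Q$ with probability at least $z\min\{1,4z/3\}$. This is at least $(4z-1)/3$, because $z\le1$ and $(2z-1)^2\ge0$. So (1) holds with $r=4/3$.

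If $Q$ contains both $\{1,3\}$ and $\{2,3\}$, then $x$ misses $Q$ only if $1-q_{23}-q_U<t<q_{13}+q_U$. This has probability at most $q_U$. If $Q$ contains just one of them, say $\{1,3\}$, then $x$ misses $Q$ only if $2\in R_x$. This has probability at most $q_{23}+q_U$. Finally, $x$ misses $\{\{3\}\}$ only if $\tau<1-q_3$, which has probability at most $\frac43(1-q_3)$.

*The biclaw.* We use the threshold rounding for hypergraph labeling [3]. Choose $t\in(0,1)$ uniformly. Let $L(y)$ be $\{1\}$ if $t<p_1$, $\{2\}$ if $t>1-p_2$, and $\{3\}$ otherwise. Then (1) holds for $y$ with $r=1$. Besides $U$, let $L(x)$ contain $\{1\}$ if $t<q_1$, $\{2\}$ if $t>1-q_2$, and $\{3\}$ if $q_1+q_U<t<1-q_2-q_U$. The lists are compatible, since $q_i\le p_i\le q_i+q_U$ for adjacent vertices. The vertex $x$ misses $Q$ with probability at most $1-q(Q)+q_U\le2(1-q(Q))$. $\diamond$

We turn to $H\in\{O_1,O_2,O_4\}$. Define
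$$e(1)=0,\quad e(2)=1,\quad e(4)=2,\quad e(3)=e(5)=3,$$
$$s(2)=s(3)=0,\quad s(4)=1,\quad s(5)=2,\quad s(6)=3.$$
If $i$ has an out-neighbour and $j$ has an in-neighbour in $H$, then $ij$ is an arc exactly when $e(i)\le s(j)$.

Let $t\in(0,1)$. For an input vertex $v$ with an out-neighbour, let $E_v(t)$ be the least $h$ with $\mu_v(e\le h)\ge t$. Let $L_v^+(t)$ be the set of $i$ in the support of $\mu_v$ with $e(i)\le E_v(t)$. For $v$ with an in-neighbour, define $S_v(t)$ in the same way from $s$, and let $L_v^-(t)$ be the set of $i$ in the support with $s(i)\ge S_v(t)$. These sets are nonempty. The distribution on an arc $uv$ shows that
$$t\le t'\ \text{ implies }\ E_u(t)\le S_v(t'),\ \text{ and so }\ L_u^+(t)\times L_v^-(t')\subseteq A(H). \tag{2}$$
For a nonempty subset $Q$ of the support of $\mu_v$, the definitions give
$$L_v^+(t)\cap Q=\emptyset\ \Rightarrow\ t\le1-\mu_v(Q),\qquad L_v^-(t)\cap Q=\emptyset\ \Rightarrow\ t>\mu_v(Q). \tag{3}$$

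We divide the input vertices into five types. A vertex with both an in-neighbour and an out-neighbour has type $W$. A source has type $X$ if it is adjacent to a vertex of type $W$, and type $X'$ otherwise. Sinks are divided in the same way into types $Y$ and $Y'$.

**Theorem 3.4** *For odd $k$, MinHOM($D_k$) has a $(1+\frac1{5k})$-approximation. In particular, MinHOM($O_1$) has a $6/5$-approximation.*

**Proof:** The connected digraph $G$ has at most $k$ homomorphisms to $\vec C_k$, and we try them all. Once one is fixed, we have an instance of MinHOM($O_1$) in which every vertex has a level in $\mathbb Z_k$ and every arc raises the level by one.

The supports of vertices of types $W$, $X$, $Y$ lie in $\{3,4\}$, $\{1,2\}$, $\{5,6\}$, respectively. So no arc joins two vertices of type $W$, and arcs from type $X$ to type $Y$ impose no condition on lists contained in the supports. Group the vertices into classes by type and level. Every other arc joins consecutive classes on the cycle
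$$\dots,\ W_j,\ Y_{j+1},\ X'_j,\ Y'_{j+1},\ X_j,\ W_{j+1},\ \dots$$
of odd length $N=5k$.

Choose uniformly a rotation of an independent set of size $(N-1)/2$ in this cycle, and choose $\zeta\in(0,1/2)$ uniformly. Put $z_v=1-\zeta$ if the class of $v$ is in the independent set, and $z_v=\zeta$ otherwise. Then $z_u+z_v\le1$ for $u,v$ in consecutive classes, and $z_v$ has density at most $1+1/N$.

Give a source the list $L_v^+(z_v)$, a sink the list $L_v^-(1-z_v)$, and a vertex of type $W$ the intersection of these two. This intersection contains $4$ if $\mu_v(4)>0$, and contains $3$ if $z_v>1-\mu_v(3)$. So it is nonempty, and the lists are compatible by (2). By (3) and the description of the intersection, $v$ misses $Q$ only if $z_v\le1-\mu_v(Q)$. Hence (1) holds with $r=1+1/N$. $\diamond$

**Theorem 3.5** *MinHOM($O_2$) and MinHOM($O_3$) have $6/5$-approximations, and MinHOM($O_4$) has a $4/3$-approximation.*

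**Proof:** *The digraph $O_2$.* The supports of types $W$, $X$, $Y$ lie in $\{2,3,4\}$, $\{1,2\}$, $\{4,5,6\}$, respectively. Use the distribution of Lemma 3.2.

- Vertices $v$ of types $X$, $X'$, $Y'$ get the lists $L_v^+(\lambda/6)$, $L_v^+(\sigma/6)$, $L_v^-(\alpha/6)$, respectively.
- A vertex $w$ of type $Y$ gets $\{4,5,6\}$ if $\alpha<6\mu_w(4)$. Otherwise it gets $\{6\}$ if $\theta<6\mu_w(6)$, and $\{5,6\}$ if not.
- For $v$ of type $W$, let $I=[a,b]=[6\mu_v(2),6-6\mu_v(4)]$. Put $2$ in $L(v)$ if $\lambda<b$, and $4$ if $\alpha>a$. Put $3$ in $L(v)$ if $\Pi$ meets $I$ and $\theta<|I|$. The list is nonempty since $\lambda\le\alpha$, and if it contains $3$ then it contains $2$ and $4$.

We check compatibility. Arcs into type $Y'$ are covered by (2), as $\lambda,\sigma\le\alpha$. Arcs from type $X$ to type $Y$ impose no condition.

Consider an arc from type $X'$ to a vertex $w$ of type $Y$. If $S_w(\sigma/6)\ge2$, then $\alpha\ge\sigma>6\mu_w(4)$. If $S_w(\sigma/6)=3$, then also $\theta\le6-\sigma<6\mu_w(6)$. So every $i\in L(w)$ has $s(i)\ge S_w(\sigma/6)$, and the first part of (2) applies.

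Let $v$ have type $W$. A source $u$ dominating $v$ has $6\mu_u(1)\ge b$. Hence $L(u)=\{1\}$ whenever $L(v)$ contains $2$ or $3$. A sink $w$ dominated by $v$ has $6\mu_w(4)\le a$ and $6\mu_w(6)\ge|I|$. Hence $4\in L(v)$ implies $L(w)\subseteq\{5,6\}$, and $3\in L(v)$ implies $L(w)=\{6\}$. Finally, an arc $uv$ between two vertices of type $W$ forces $\mu_u(2)=\mu_v(4)=1$, and then $L(u)=\{2\}$ and $L(v)=\{4\}$.

For types $X,X',Y'$, inequality (1) with $r=6/5$ follows from (3) and Lemma 3.2(a),(b). A vertex $w$ of type $Y$ never misses a set containing $6$. It misses a set containing $5$ only if $\theta<6\mu_w(6)$, and it misses $\{4\}$ only if $\alpha>6\mu_w(4)$. Again Lemma 3.2(a),(b) gives (1). A vertex $v$ of type $W$ never misses $\{2,4\}$. By Lemma 3.2(b),(c), it misses $\{2\}$, $\{4\}$, $\{3\}$ with probability at most $\frac65\mu_v(4)$, $\frac65\mu_v(2)$, $\frac65(1-\mu_v(3))$, respectively. These bounds cover all $Q$. The result for $O_3$ follows by taking converses.

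*The digraph $O_4$.* Choose $t\in(0,1)$ uniformly. With probability $2/3$ put $t_0=t_1=t$. Otherwise put $t_0=\min\{t,1-t\}$ and $t_1=1-t_0$. Thus $t_0\le t\le t_1$, and both $\Pr[t_0\le z]$ and $\Pr[t_1\ge1-z]$ are at most $4z/3$.

Sources get $L_v^+(t_0)$ and sinks get $L_v^-(t_1)$, so they satisfy (1) by (3). Let $v$ have type $W$, and write $p=\mu_v$. Its support lies in $\{2,3,4,5\}$. If $p_3=0$, give $v$ the list $L_v^+(t)\cap L_v^-(t)$. If $p_3>0$, give it the possibly larger list $L_v^+(t_1)\cap L_v^-(t_0)$. In the second case every in-neighbour of $v$ has $1$ in its support and so is a source; likewise every out-neighbour is a sink. Hence (2) gives compatibility.

If $2$, $4$ or $5$ is in the support, it belongs to $L(v)$ whenever $t$ lies in
$$(0,\ p_2+p_3),\qquad(p_2,\ p_2+p_3+p_4),\qquad(p_2+p_4,\ 1),$$
respectively. Suppose that $Q$ contains some $i\in\{2,4,5\}$. Cut $(0,1)$ into consecutive segments of lengths $p_2,\ p_4,\ p_5$, with a segment of length $p_3$ inserted next to that of $i$. The three segments lie in the corresponding displayed intervals, and the inserted one lies in the interval of $i$. So $L(v)$ meets $Q$ with probability at least $p(Q)$.

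If $Q=\{3\}$, then $3\in L(v)$ whenever $t_0<p_3$ and $t_1>1-p_3$. This has probability
$$\tfrac23(2p_3-1)^++\tfrac13\min\{1,2p_3\}\ \ge\ \tfrac13(4p_3-1).$$
Thus (1) holds with $r=4/3$. Taking $Q$ to be the whole support shows that $L(v)$ is almost surely nonempty. $\diamond$

## 4 Hardness of approximation

We assume (U) throughout this section. Using lists, we see that $\rho(H)\ge\rho(H')$ for every induced subdigraph $H'$ of $H$. The next observation is the approximation form of a reduction used in [6].

**Proposition 4.1** *If a connected bipartite graph $K$ is an induced subgraph of $B(H)$, then $\rho(H)\ge\rho(K)$.*

**Proof:** Take a connected bipartite instance of MinHOM($K$). For each of its two colourings, orient the edges from white to black. Give a white input vertex its costs at the $v\in V(H)$ with $v'\in K$, give a black one its costs at the $v$ with $v''\in K$, and make all other costs infinite. Solve both instances and keep the cheaper answer. $\diamond$

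We say that pairs $(a,b)$ and $(c,d)$ *conflict* if some gadget defines
$$(\{a,b\}\times\{c,d\})\setminus\{(a,c)\}.$$
A pair may conflict with itself. Takhanov [21] derived NP-hardness from odd cycles of conflicts. The following quantitative form gives the ratio that odd cycles are known to produce for vertex cover (compare [12]).

**Lemma 4.2** *Let $N$ be odd, and let $(a_i,b_i)$ conflict with $(a_{i+1},b_{i+1})$ for all $i\in\mathbb Z_N$. Then $\rho(H)\ge1+1/N$.*

**Proof:** Let $\Gamma$ be a graph with $n$ vertices. For each $v\in V(\Gamma)$ and $i\in\mathbb Z_N$, take a vertex $(v,i)$ with list $\{a_i,b_i\}$, where $a_i$ costs $0$ and $b_i$ costs $1$. For each $i$ and each ordered pair $u,v$ of adjacent vertices, join $(u,i)$ to $(v,i+1)$ by the $i$th conflict gadget. The other vertices of the gadgets have cost zero on their lists.

Let $I_i$ be the set of $v$ such that $(v,i)$ is mapped to $a_i$. The possible families $(I_i)$ are exactly those with no edge between $I_i$ and $I_{i+1}$ for any $i$, and the cost is $\sum_i(n-|I_i|)$.

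If $\Gamma$ has an independent set of size at least $(\frac12-\varepsilon)n$, we use it for every $I_i$ and pay at most $N(\frac12+\varepsilon)n$. Suppose instead that all independent sets have size at most $\varepsilon n$. Each $I_i\cap I_{i+1}$ is independent. So all but $N\varepsilon n$ vertices lie in at most $(N-1)/2$ of the sets, and the cost is at least $(1-N\varepsilon)n(N+1)/2$. Apply Theorem 2.3(a) and let $\varepsilon\to0$. $\diamond$

**Lemma 4.3** *The lower bounds in Theorem 1.3 hold, and $\rho(D_k)\ge1+1/(5k)$ for odd $k$.*

**Proof:** In each $O_i$, single arcs oriented as shown give the conflicts
$$(3,4)\to(5,6)\leftarrow(3,1)\to(3,6)\leftarrow(2,1)\to(3,4).$$
So $\rho(O_i)\ge6/5$. This closed walk has three forward and two backward arcs. Traversing it $k$ times therefore gives a closed walk of $5k$ conflicts in $D_k$.

In $O_4$, a directed path with three arcs shows that $(2,1)$ conflicts with $(5,6)$. Together with $(3,4)$, these pairs form a triangle of conflicts.

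In the binet, consider the five pairs
$$(\{1\},U),\quad(3,1),\quad(\{1,2\},U),\quad(3,2),\quad(\{2\},U).$$
Consecutive ones conflict through a single edge. The last conflicts with the first through a common neighbour whose list consists of the elements $1$ and $2$.

In the bitent, $(\{3\},U)$ conflicts with $(1,3)$ and with $(2,3)$ through single edges. These two conflict through a common neighbour with list $\{\{1,3\},\{2,3\}\}$. Lemma 4.2 now gives all these bounds.

For the biclaw, take the incidence graph of a hypergraph with lists. Map its vertices to elements from their lists, at no cost. Map its hyperedges to sets, with cost $1$ for $U$ and cost $0$ for singletons. Then apply Theorem 2.3(c). Proposition 4.1 transfers the last three bounds to the oriented graphs. $\diamond$

With Section 3, this proves Theorem 1.3. It also proves the equality in Theorem 1.4, since $B(O_1)$ has one nontrivial component and $B(D_k)$ consists of $k$ copies of $B(O_1)$.

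For the general bound we must find a *short* odd cycle of conflicts. For $p=(a,b)$ write $\bar p=(b,a)$. We say that $p=(a,b)$ *forces* $q=(c,d)$, written $p\Rightarrow q$, if a gadget defines one of the relations
$$\{(a,c),(b,d)\}\qquad\text{or}\qquad\{(a,c),(b,c),(b,d)\}.$$
The forcing is *rigid* in the first case and *loose* in the second. The following facts are immediate.

- Every pair forces itself rigidly, and a rigid forcing holds in both directions.
- If $p\Rightarrow q$, then $\bar q\Rightarrow\bar p$, with the same kind of forcing.
- Forcings compose by gluing gadgets. The composite is loose if and only if one of its parts is loose.
- If $p\Rightarrow q$ loosely, then $p$ conflicts with $\bar q$.

A *chain* is a sequence of pairs in which every two consecutive pairs are joined by a forcing, in either direction. Its *weight* is the number of loose forcings in it.

**Lemma 4.4** *If there is a chain of weight $w\ge1$ from some $p$ to $\bar p$, then $\rho(H)\ge1+1/w$.*

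**Proof:** Compose each rigid forcing with a neighbouring loose one. We may thus take a shortest chain $p_0,\dots,p_N=\bar p_0$ of loose forcings from a pair to its reverse, and $1\le N\le w$. Extend it by $p_{i+N}=\bar p_i$. The forcings in positions $i$ and $i+N$ point in opposite directions.

If two consecutive forcings pointed in the same direction, then $N\ge2$, and composing them would give a shorter chain from a pair to its reverse. So the directions alternate, and $N$ is odd. After a shift of indices we have $p_0\Rightarrow p_1\Leftarrow p_2\Rightarrow\cdots$. Then
$$p_0,\ \bar p_1,\ p_2,\ \bar p_3,\ \dots,\ \bar p_N=p_0$$
is a closed walk of $N$ conflicts. Apply Lemma 4.2. $\diamond$

Let $K$ be a component of $B(H)$ that contains an edge and has a Min-Max ordering. A pair $(a,b)$ of vertices of $K$ of the same colour is *increasing* if $a<b$ and the neighbourhoods of $a$ and $b$ differ. We also view it as a pair of vertices of $H$, by dropping the primes. The next lemma is the source of the number five.

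**Lemma 4.5** *Any two increasing pairs of $K$ are joined by a chain of weight at most $5$.*

**Proof:** Let $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ be the first and last neighbours of $v$. The Min-Max property implies that both functions are nondecreasing on each colour class and that neighbourhoods are intervals. In particular, the two first vertices are adjacent, and so are the two last vertices.

We have $\mathrm{lo}(\mathrm{lo}(v))\le v$. If equality holds, then no edge leaves the set of vertices that are at least $v$ in one class or at least $\mathrm{lo}(v)$ in the other. Since $K$ is connected, $v$ is then first in its class. Symmetrically, $\mathrm{hi}(\mathrm{hi}(v))\ge v$, with equality only if $v$ is last. Let $p^*$ be the pair formed by the first and the last white vertex.

For an increasing pair $p_0=(a_0,b_0)$, define $p_i=(a_i,b_i)$ by
$$a_{i+1}=\mathrm{lo}(a_i),\qquad b_{i+1}=\mathrm{hi}(b_i).$$
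Consider the conditions
$$F_i:\ \mathrm{hi}(a_i)<\mathrm{hi}(b_i),\qquad\qquad R_i:\ \mathrm{lo}(a_i)<\mathrm{lo}(b_i).$$
Suppose $a_i<b_i$. Then $F_i$ says that $a_ib_{i+1}$ is not an edge, and it gives $p_i\Rightarrow p_{i+1}$ through a single arc. Likewise $R_i$ says that $b_ia_{i+1}$ is not an edge, and it gives $p_{i+1}\Rightarrow p_i$. Either condition implies $a_{i+1}<b_{i+1}$. If both hold, step $i$ is rigid.

One of $F_0,R_0$ holds. Moreover, $F_i$ implies $R_{i+1}$: we have $\mathrm{hi}(a_{i+2})\le\mathrm{hi}(a_i)<b_{i+1}$, so $b_{i+1}a_{i+2}$ is not an edge. Symmetrically, $R_i$ implies $F_{i+1}$. Hence $p_0,p_1,\dots$ is a chain, and all steps after a rigid step are rigid. The chain eventually reaches $p^*$ and returns to it at every second step.

If one of the steps $0,1,2$ is rigid, then $p_0$ is joined to $p^*$ with weight at most $2$. Otherwise we call $p_0$ *left-deep* if $F_0$ holds, and *right-deep* if $R_0$ holds.

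Let $p_0$ be left-deep. Then $F_0,R_1,F_2$ hold and $R_0,F_1,R_2$ fail. We have $a_2\le a_0<b_0\le b_2$, so the failure of $R_2$ gives $\mathrm{lo}(a_2)=\mathrm{lo}(a_0)$. That is, $a_3=a_1$. Hence $a_1$ and $a_2$ are the first vertices of their classes. The failure of $F_1$ gives
$$b_2=\mathrm{hi}(b_1)=\mathrm{hi}(a_1). \tag{4}$$
We draw three conclusions.

(i) *The pair $p_2$ depends only on the colour of $p_0$.* This follows from (4) and the description of $a_1,a_2$.

(ii) *$p_2\Rightarrow p^*$.* We have $p_2\Rightarrow p_3$. If step $3$ is rigid, then so are all later steps, and we are done. Otherwise $F_3$ fails, so $b_4=\mathrm{hi}(a_3)=\mathrm{hi}(a_1)=b_2$. Then $b_2$ and $b_3$ are last in their classes, and $p^*$ is $p_2$ or $p_3$.

(iii) *All left-deep pairs have the same colour.* By (4), $\mathrm{hi}$ is constant on the interval $[a_1,b_1]$. This interval contains all neighbours of $a_2$, because $\mathrm{hi}(a_2)\le\mathrm{hi}(a_0)<b_1$. A left-deep pair $(c,d)$ of the other colour would have $\mathrm{lo}(c)=\mathrm{lo}(d)=a_2$ and $\mathrm{hi}(c)<\mathrm{hi}(d)$, a contradiction.

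Reversing the ordering gives (i) and (iii) for right-deep pairs, and turns (ii) into $p^*\Rightarrow p_2$. In particular, every increasing pair is joined to $p^*$ with weight at most $3$.

Now let $p_0$ and $q_0$ be increasing pairs. If one of them is not deep, we join them through $p^*$ with weight at most $2+3$. If both are left-deep or both are right-deep, then $p_2=q_2$ and the weight is at most $4$. If $p_0$ is left-deep and $q_0$ is right-deep, then $p_2\Rightarrow p^*\Rightarrow q_2$ composes to a single forcing, and the weight is at most $2+1+2$. $\diamond$

**Proof of Theorem 1.4:** It remains to prove the lower bound. If $B(H)$ has no Min-Max ordering, then $\rho(H)\ge6/5$ by Theorem 2.1, Proposition 4.1, Lemma 4.3 and Theorem 2.3(d). So fix a Min-Max ordering of $B(H)$.

We use the pair graph $H^*$ of Hell and Rafiey [11], taken here as undirected. Its vertices are the pairs of $H$. It has an edge between $(a,b)$ and $(c,d)$ when $ac$ and $bd$ are arcs of $H$ but $ad$ and $bc$ are not both arcs. Each edge is a forcing through a single arc. The map $p\mapsto\bar p$ is an automorphism of $H^*$. Call a component $Z$ of $H^*$ *invertible* if $\bar Z=Z$.

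**Claim.** *Every invertible component $Z$ contains a pair $p$ that is joined to $\bar p$ by a chain of weight at most $5k$.*

For a nontrivial component $K$ of $B(H)$, let $T_K$ be the set of pairs of $H$ that come from increasing pairs of $K$. A *$K$-jump* is a move between two members of $T_K$, or between two members of $\bar T_K$.

Consider an edge of $H^*$ arising from arcs $ac$ and $bd$. If $a'c''$ and $b'd''$ lie in different components of $B(H)$, the edge is rigid. Suppose they lie in the same component $K$. Since $ad$ or $bc$ is missing, $a',b'$ have different neighbourhoods, and so do $c'',d''$. By the Min-Max property, $a'<b'$ if and only if $c''<d''$. So the edge is a $K$-jump.

There is therefore a sequence in $Z$, from some pair to its reverse, that consists of rigid edges and jumps. Choose one, $p_0,p_1,\dots$, with the fewest jumps. Suppose that $p_ip_{i+1}$ and $p_jp_{j+1}$, with $i<j$, are both $K$-jumps. If both lie in $T_K$ or both lie in $\bar T_K$, we can jump directly from $p_i$ to $p_{j+1}$. Otherwise we can use the sequence $p_{i+1},\dots,p_j,\bar p_{i+1}$, whose last move is a $K$-jump. Either way we have fewer jumps, a contradiction. So there are at most $k$ jumps. By Lemma 4.5, each can be replaced by a chain of weight at most $5$. This proves the claim.

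If a chain given by the claim has positive weight, Lemma 4.4 completes the proof. So assume that each invertible component $Z$ contains a pair $p$ that rigidly forces $\bar p$. If $Z$ has a loose edge, then some loose edge $qq_1$ has its end $q$ reachable from $p$ by rigid edges. The chain
$$q_1,\ q,\ p,\ \bar p,\ \bar q,\ \bar q_1$$
has weight $2$, and Lemma 4.4 applies again. We may thus assume that all edges of invertible components are rigid. Then *every* pair in an invertible component rigidly forces its reverse.

Let $(a,b)$ be such a pair. A gadget defines the relation $\{(a,b),(b,a)\}$. So the conservative polymorphisms restrict on $\{a,b\}$ to a clone of idempotent self-dual operations. In particular $(a,b)\notin M$, in the notation of Theorem 2.2. By Post's classification [19], there are three possibilities for this clone.

- It is contained in the clone generated by the majority operation. Then it preserves $\{a,b\}^2\setminus\{(a,a)\}$. So $(a,b)$ conflicts with itself and $\rho(H)\ge2$.
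- It is generated by the minority operation. Identify $\{a,b\}$ with $\mathbb Z_2$. Gadgets then define the relations $x+y+z=c$. For each equation $x+y=c$, use a new variable $z$ that costs $1$ when it is nonzero. Theorem 2.3(b) gives $\rho(H)=\infty$.
- It contains all idempotent self-dual operations, including the one required in Theorem 2.2(a).

We may assume that the third possibility holds for every such pair. The other components of $H^*$ come in couples $Z\ne\bar Z$. In each couple, call the pairs of one component *positive* and those of the other *negative*.

Define $f(a,b)=b$ if $(a,b)$ is positive, and $f(a,b)=a$ otherwise. Define $g$ in the same way from the negative pairs. Both are conservative polymorphisms. Indeed, let $ac$ and $bd$ be arcs. If $ad$ and $bc$ are arcs too, every conservative choice gives an arc. If not, $(a,b)$ and $(c,d)$ are adjacent in $H^*$, and the operation selects the same coordinate from both.

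On every positive or negative pair, $f$ and $g$ restrict to the two commutative idempotent operations. Hence $M$ consists of exactly these pairs. The operations $f$ and $g$ verify Theorem 2.2(b), with the positive and the negative pairs as the two classes. So MinHOM($H$) is polynomial-time solvable. $\diamond$

One more lemma is needed for the two classes of [6]. Reductions of this kind, from equations over a cyclic group, also appear in [2, 15].

**Lemma 4.6** *Let $C=\vec C_m$, $m\ge2$, be an induced directed cycle of a loopless digraph $H$. Suppose that a vertex $v$ outside $C$ satisfies*
$$0\to v\leftarrow1,\qquad 0\leftarrow v\to1,\qquad\text{or}\qquad 0\to v\to1.$$
*Then $\rho(H)=\infty$.*

**Proof:** Take a path $x,z,y$ oriented in the same way as $0,v,1$. Give $x$ and $y$ the list $V(C)$. Give $z$ the list $V(C)\cup\{v\}$, where $v$ costs $1$; all other permitted images cost $0$. The images of $x,y$ obtainable at cost zero are exactly those with $y=x+d$, where $d=0$ for the first two orientations and $d=2$ for the third. The images $(0,1)$ are obtainable at cost $1$.

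Directed paths with lists $V(C)$ define all translations of $\mathbb Z_m$. Put $\delta=1-d=\pm1$. Translating the two ends, we get for each $j\in\mathbb Z_m$ a gadget $\Phi_j$ whose terminals have equal images exactly in the solutions obtainable at cost zero, and which realizes $(j,j+\delta)$ at cost $1$.

Concatenate $\Phi_0,\Phi_\delta,\Phi_{2\delta},\dots,\Phi_{(2m-1)\delta}$. Equal images of the two ends now have minimum cost $0$, and any two distinct images have minimum cost between $1$ and $m-1$. One further translation gives a gadget that charges in this way for violating $y-x=c$. A constant-factor approximation for MinHOM($H$) would therefore contradict Theorem 2.3(b). $\diamond$

**Proof of Theorem 1.1:** By [6], some component of $H$ is neither acyclic nor a directed cycle. A shortest directed cycle $C$ in this component is induced, so some vertex $v$ outside $C$ is adjacent to it. We may label $C$ so that $0\to v$ or $v\to1$. In the first case $v$ and $1$ are out-neighbours of $0$, so they are adjacent. In the second case $v$ and $0$ are in-neighbours of $1$, so they are adjacent. In both cases Lemma 4.6 applies. $\diamond$

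**Proof of Theorem 1.2:** The problem is polynomial-time solvable for $H$ if it is so for every component. We may therefore assume that $H$ is connected.

If $H$ is acyclic, it is transitive. Two arcs with a common head or a common tail give adjacent edges of $B(H)$. For arcs $xy$ and $yz$, the edge $x'z''$ joins $x'y''$ to $y'z''$. So $B(H)$ has only one nontrivial component, and Theorem 1.4 gives $\rho(H)\ge6/5$.

Now let $H$ contain a directed cycle and be neither $\vec C_2$ nor an extension of $\vec C_3$; those two cases are polynomial [6]. A shortest directed cycle is induced, so by quasi-transitivity it has length $2$ or $3$. If it has length $2$, some outside vertex is adjacent to one of its vertices, and hence to both. Then Lemma 4.6 applies.

So assume that $H$ has no 2-cycle, and suppose that Lemma 4.6 applies to no directed triangle. This means:

$(*)$ if $ij$ is an arc of a directed triangle and an outside vertex $v$ is adjacent to both $i$ and $j$, then $j\to v\to i$.

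Take a maximal induced extension of $\vec C_3$, with classes $V_0\to V_1\to V_2\to V_0$. Some vertex $v$ outside it is adjacent to it. Passing to the converse and renaming the classes if necessary, we have $x_0\to v$ for some $x_0\in V_0$.

Every $x_2\in V_2$ satisfies $x_2\to x_0\to v$, so it is adjacent to $v$, and $(*)$ gives $v\to x_2$. Every $x\in V_0$ then satisfies $v\to x_2\to x$, so it is adjacent to $v$, and $(*)$ gives $x\to v$. If $v$ were adjacent to a vertex of $V_1$, then $(*)$ would give $v\to x_0$, creating a 2-cycle. So $v$ can be added to $V_1$, contrary to maximality. Hence Lemma 4.6 applies and $\rho(H)=\infty$. $\diamond$
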